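\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\VV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{defnt}{Definition}

\title{The Price of Guru Participation in Liquid Democracy\\
with Random Turnout and Bounded In-Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy with ranked delegations, a delegation rule decides which casting voter receives each delegated vote. Kotsialou and Riley introduced breadth-first delegation to guarantee guru participation, the requirement that receiving a delegation should not harm the recipient. They conjectured that the rule also counteracts the concentration of voting power. We determine how far these two goals are compatible when every voter is listed by at most $\Delta$ others and casts her vote independently with probability at least $p$, for fixed $\Delta$ and $p$. The network and the rankings are otherwise arbitrary. Let $\mu$ be the expected weight of the heaviest voter when delegations are resolved so as to minimise that weight. We prove that, with $n$ voters, breadth-first delegation has expected maximum weight at most $\mu^{\theta+\varepsilon}(\ln n)^{O(1)}$ for every fixed $\varepsilon>0$, where $\theta=\theta(\Delta,p)$ is explicit. The exponent equals $1$ exactly when $\Delta(1-p)^2\le 1$. Above this threshold, no rule with guru participation achieves an exponent smaller than $\theta$, among rules that ignore the content of ballots and assign every vote that can reach a casting voter. Depth-first delegation achieves no finite exponent once $\Delta(1-p)>1$.
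\end{abstract}

\section{Introduction}\label{sec:intro}

In liquid democracy, a voter who does not wish to vote on an issue can pass her vote to someone she trusts, who may pass it on again. The casting voter who finally uses it is her \emph{guru}. Votes are lost when they reach an abstainer or enter a cycle, so voters may be asked to rank several delegates. A \emph{delegation rule} then has to choose among the routes that each vote could take.

This choice raises two concerns. The first is that receiving a delegation might harm the recipient. \citet{KR} showed that this happens under the customary depth-first rule. They called its absence \emph{guru participation} and introduced \emph{breadth-first delegation}, which secures it by sending each vote along a shortest route. The second concern is that a few gurus may collect a large part of all votes, as happened in the German Pirate Party \citep{Kling}. Kotsialou and Riley close with the hypothesis that their rule counteracts this too, and with the question of what other rules might offer.

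There is reason to expect a conflict. Balancing weights means diverting votes from a guru when she attracts new delegations, and guru participation forbids such diversions from strengthening anyone else. Moreover, the breadth-first rule never looks at weights. We therefore ask how much concentration guru participation forces, and how close the breadth-first rule comes to that limit.

We answer both questions in the following model. The lists of the $n$ voters are arbitrary, except that nobody appears on more than $\Delta$ of them. Each voter casts independently with probability at least $p$, and $\Delta$ and $p$ are fixed. A rule sees who casts but not how they vote, and it must assign every vote that can reach a casting voter. Our benchmark $\mu$ is the expected maximum weight achieved \emph{on the same network} by a planner who sees who casts and minimises that weight, with no regard for rankings, incentives or running time. For an explicit exponent $\theta=\theta(\Delta,p)$, given in Definition~\ref{def:theta}, we prove the following.
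\begin{enumerate}[$(a)$]
\item On every such network, breadth-first delegation has expected maximum weight at most $\mu^{\theta+\varepsilon}(\ln n)^{O(1)}$, for every fixed $\varepsilon>0$ (Theorem~\ref{thm:upper}). If $\Delta(1-p)^2\le1$, then $\theta=1$, and the rule is within a factor $n^{o(1)}$ of the planner.
\item If $\Delta(1-p)^2>1$, then $\theta>1$, and no rule with guru participation has such a guarantee with an exponent below $\theta$. This includes rules that use voters' identities, and lotteries over rules with guru participation (Theorem~\ref{thm:lower}).
\item If $\Delta(1-p)>1$, depth-first delegation can have expected maximum weight $n^{\Omega(1)}$ where $\mu=O(\ln n)$ (Theorem~\ref{thm:dfd}).
\item If trust is mutual, or more generally if each voter lists as many voters as list her, the expected maximum weight under breadth-first delegation is polylogarithmic (Theorem~\ref{thm:balanced}).
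\end{enumerate}
In this model, then, breadth-first delegation keeps the expected maximum weight subpolynomial whenever any rule can. It also has the best exponent that guru participation permits.

The rest of this section reviews earlier work and sets up the model. Section~\ref{sec:defs} defines participation and concentration. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound, Section~\ref{sec:compare} compares the two search rules, and Section~\ref{sec:con} lists open questions.

\subsection{Related work}

We use the model of \citet{Brill}, who restate guru participation in terms of weights and establish it for several further rules. An axiom of the same kind was proposed by \citet{BS}, and a fractional version is studied by \citet{US}. The experiments of \citeauthor{Brill} find smaller maximum weights for breadth-first than for depth-first delegation. They are the closest evidence for the hypothesis that we know of, and they give no guarantee for a particular network.

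The objective of minimising the maximum weight is due to \citet{Golz}. They relate it to confluent flows, in which all votes passing through a voter continue together, and obtain a centralised $(1+\ln n)$-approximation. They also show that, in a randomly grown network with uniform attachment, a second delegation option lowers the optimum from polynomial to doubly logarithmic. In comparison, we randomise only the turnout, and we impose guru participation. The low-weight assignments in Section~\ref{sec:lower} are confluent, so our lower bound also applies with their optimum as the benchmark. The effect of concentration on the accuracy of decisions is analysed by \citet{Kahng} and \citet{Berinsky}. \citet{Li} reduce concentration experimentally by hiding delegations while they are formed, which changes the network rather than its resolution.

Breadth-first delegation partitions the network into Voronoi cells. Such cells can be balanced by choosing their centres \citep{Honiden}, whereas our centres are imposed by turnout. Our lower bound is in the spirit of those for oblivious routing \citep{BH,Ene}. There a route is by definition independent of other traffic, while here a partial independence has to be derived from guru participation. The moment estimate in Lemma~\ref{lem:moment} resembles the tree-graph bounds of \citet{AN}, and Theorem~\ref{thm:balanced} uses a standard counting argument from percolation theory.

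\subsection{Preliminaries}

Let $\VV$ be a set of $n\ge3$ voters. A \emph{network} $G$ gives each voter a ranked, possibly empty, list of other voters. We view it as a directed graph with an edge $(u,v)$ whenever $u$ lists $v$, and write $\dist(u,v)$ for the length of a shortest directed path from $u$ to $v$.

An \emph{election} consists of a set $C\subseteq\VV$ of casting voters and the lists of the voters outside $C$. A non-casting voter with an empty list \emph{abstains}. A \emph{chain} of a non-casting voter $v$ is a path from $v$ whose last vertex, and no other, lies in $C$. An \emph{assignment} gives every voter who has a chain a guru, which must be the end of one of her chains. The \emph{weight} of $c\in C$ is one plus the number of voters whose guru is $c$. Her \emph{share} is her weight divided by the sum of all weights.

A \emph{delegation rule} $d$ maps each election to an assignment. The depth-first rule $d^D$ uses the chain whose sequence of ranks is lexicographically smallest. The breadth-first rule $d^B$ does the same among the shortest chains.

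Throughout, we fix an integer $\Delta\ge2$ and $p\in(0,1)$, and put $q=1-p$. All networks have in-degree at most $\Delta$, while lists may have any length. Each voter $v$ casts independently with a probability $p_v\in[p,1]$, and otherwise submits her list. Turnout is \emph{uniform} if $p_v=p$ for all $v$. Implicit constants depend only on $\Delta$, $p$ and, where it appears, $\varepsilon$.

\section{Guru participation and concentration}\label{sec:defs}

We take the formulation of guru participation from \citet[Definition 11]{Brill}.

\begin{defnt}\label{def:gp}
A delegation rule satisfies \emph{guru participation} if the following holds in every election. If a voter with guru $c$ abstains instead, then the share of no casting voter other than $c$ decreases.
\end{defnt}

\citeauthor{Brill} show that this implies the original property of \citet{KR} for majority voting on a binary issue, and that the two are equivalent under a mild assumption on the rule. The rule $d^B$ satisfies Definition~\ref{def:gp} \citep[Corollary 7 and Proposition 12]{Brill}, as they show in generalising the result of \citeauthor{KR}.

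\begin{defnt}
Let $W_d$ be the maximum weight under rule $d$, and let $\OPT$ be the smallest maximum weight of any assignment. Both are taken to be $1$ if nobody casts. For a given network and turnout probabilities, put $\mu=\E[\OPT]$.
\end{defnt}

\begin{defnt}\label{def:theta}
Put $\lambda=\ln(1/q)$ and $\gamma=\max\{\lambda,\ln(\Delta q)\}$. With $x^+=\max\{x,0\}$, the \emph{concentration exponent} is
\[
\theta=\theta(\Delta,p)=\sum_{j\ge0}\Bigl(1-\frac{j\lambda}{\gamma}\Bigr)^{+}.
\]
\end{defnt}

Thus $\theta=1$ if and only if $\Delta q^2\le1$.

\begin{example}
If $p=1/2$ and $\Delta=2^s$ for an integer $s\ge2$, then $\gamma/\lambda=s-1$ and $\theta=s/2$. In-degrees $4$, $8$ and $16$ give the exponents $1$, $3/2$ and $2$.
\end{example}

The formula has the following informal explanation when $\Delta q^2>1$. The number of votes flowing to a guru can grow by a factor $\Delta q=e^\gamma$ with each step away from her. To keep weights near $\mu$, the planner needs a new way out every $h=(\ln\mu)/\gamma$ steps. At distance $jh$ from the guru, breadth-first delegation overlooks this way out with probability about $q^{jh}=\mu^{-j\lambda/\gamma}$. The next $h$ steps therefore multiply her weight by about $\mu^{1-j\lambda/\gamma}$.

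\section{Bounding breadth-first delegation}\label{sec:upper}

Call a set $X$ of voters \emph{free} if none of them casts. This has probability
\[
\pi(X)=\prod_{u\in X}(1-p_u)\le q^{|X|}.
\]
If $v$ can reach $z$ in $G$, let $B_z(v)=\{u:\dist(v,u)<\dist(v,z)\}$. Define
\[
S_z=\sum_{v\text{ can reach }z}\pi(B_z(v)),\qquad S=\max_{z\in\VV}S_z .
\]
These quantities depend on the network and the probabilities, and not on the realised set $C$. For the rest of the paper let $k=\lceil 3\ln n/\lambda\rceil$, so that $q^k\le n^{-3}$.

Our first lemma says that knowing a small set to be free has little effect on $S_z$.

\begin{lemma}\label{lem:restart}
For every $z\in\VV$ and $F\subseteq\VV$,
\[
\sum_{v\text{ can reach }z}\pi(B_z(v)\setminus F)\le(|F|+1)\,S .
\]
\end{lemma}

\begin{proof}
For each $v$, choose $y\in F\cup\{z\}$ minimising $\dist(v,y)$. Then $B_y(v)\subseteq B_z(v)\setminus F$, so the term of $v$ is at most $\pi(B_y(v))$. The terms with the same $y$ sum to at most $S_y$.
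\end{proof}

\begin{lemma}\label{lem:moment}
We have $\E[W_{d^B}]=O(S\ln^2n)$. Moreover, $W_{d^B}=O(S\ln^2 n)$ with probability at least $1-2n^{-2}$.
\end{lemma}

\begin{proof}
A shortest path from a non-casting voter $v$ to $C$ is a chain. Hence, if $d^B$ assigns $v$ to $z$, then $B_z(v)$ is free. Let $X_z$ count the voters $v$, including $z$, for which $B_z(v)$ is free and has at most $k$ elements. The balls around one voter are nested. So, with probability at least $1-nq^k\ge1-n^{-2}$, no voter has a free ball with more than $k$ elements, and then $W_{d^B}\le\max_zX_z$.

Let $m=\lceil\ln n\rceil$. Summing over voters $v_i$ with $|B_z(v_i)|\le k$ and applying Lemma~\ref{lem:restart} to $v_m,\dots,v_1$ in turn,
\[
\E[X_z^m]=\sum_{v_1,\dots,v_m}\prod_{i=1}^m\pi\Bigl(B_z(v_i)\setminus\bigcup_{j<i}B_z(v_j)\Bigr)\le(mkS)^m .
\]
Therefore $\E[\max_zX_z]\le n^{1/m}mkS\le e\,mkS$, and $\E[W_{d^B}]\le e\,mkS+1$. By Markov's inequality, $\max_zX_z>e^3mkS$ has probability at most $ne^{-3m}\le n^{-2}$.
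\end{proof}

Next we identify a structure that forces concentration on every assignment. Say that a set $A$ is \emph{sealed by} $Y\subseteq A$ if every edge leaving $A$ starts in $Y$.

\begin{lemma}\label{lem:sealed}
Let $\emptyset\ne Y\subseteq A\subseteq\VV$, and let $U$ be a set of voters who can reach $Y$. Suppose that for each $v\in U$ we have a set $A_v\supseteq A\cup\{v\}$ sealed by $Y$. Then
\[
\sum_{v\in U}\pi(A_v\setminus A)\le|A|\,p^{-|Y|}\mu .
\]
\end{lemma}

\begin{proof}
Let $X$ count the voters $v\in U$ for which $A_v\setminus A$ is free. Suppose that all of $Y$ casts, and consider such a voter $v$. If she casts, she belongs to $A$. Otherwise she has a chain, since she can reach $Y$. None of her chains can leave $A_v$, so they all end in $A$. In both cases her vote counts towards the weight of a member of $A$ in every assignment. Thus $\OPT\ge X/|A|$ whenever all of $Y$ casts. This event is independent of $X$, which gives $\mu\ge p^{|Y|}\,\E[X]/|A|$.
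\end{proof}

We now bound $S$ in terms of $\mu$. Moving away from $z$ in a shortest-path tree, we maintain a subset of the current ball that is sealed by a bounded number of voters. Lemma~\ref{lem:sealed} limits growth as long as the seal holds. When it breaks, a long new path enters the ball, and this path is unlikely to be free.

\begin{lemma}\label{lem:main}
For every fixed $\varepsilon>0$, we have $S\le\mu^{\theta+\varepsilon}(\ln n)^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Choose $\eta\in(0,1/2)$ so small that
\[
\beta:=\frac{\eta\ln\Delta}{\gamma}+\sum_{j\ge0}\Bigl(1-\frac{(1-\eta)j\lambda}{\gamma}\Bigr)^{+}\le\theta+\varepsilon .
\]
Put $\sigma=\eta\lambda/(2\gamma)$, and choose integers $b_0$ and $\omega$ with
\begin{equation}\label{eq:constants}
(b_0-1)\sigma\ge\beta+1,\qquad \omega\eta^2\lambda/\gamma\ge\beta+1 .
\end{equation}
These are constants. Further, let
\[
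K=\Delta k\,p^{-b_0\omega},\qquad Q=\Delta(kK)^{b_0},\qquad M=2\Delta(b_0+1)(k+1)\,Q\mu ,
\]
and put $h=(\ln M)/\gamma$ and $\ell_0=\lceil\eta h\rceil\ge1$. Both $Q$ and $M/\mu$ are $(\ln n)^{O(1)}$.

\smallskip
\emph{The tree.} Fix $z$ with $S_z=S$. Write $B(v)=B_z(v)$, and call $\ell(v)=\dist(v,z)$ the depth of $v$. Give each $v\ne z$ that can reach $z$ a parent, namely an out-neighbour of depth $\ell(v)-1$. In the resulting tree every vertex has at most $\Delta$ children, the ball $B(v)$ contains the ball of the parent of $v$, and $\ell(v)\le|B(v)|$. The vertices with $|B(v)|\le k$ form a subtree $T$ rooted at $z$. All other vertices together contribute at most $nq^k\le1$ to $S_z$. We count a vertex among its own ancestors and descendants.

\smallskip
\emph{The sealed sets.} We process $T$ from depth $\ell_0$ towards the leaves. For $x$ of depth $\ell_0$, put $A(x)=Y(x)=\{x\}$. Now let $x$ have depth $\ell>\ell_0$ and parent $x'$. For $t\ge1$, let $L_t$ be the set of vertices at distance exactly $t-1$ from $x$ in the graph $G-A(x')$. If $x\in A(x')$, all these sets are empty. Note that $L_1,\dots,L_\ell\subseteq B(x)$. There are three cases.
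\begin{enumerate}[$(a)$]
\item If $L_\ell=\emptyset$, call $x$ \emph{closed}. Put $A(x)=A(x')\cup L_1\cup\dots\cup L_\ell$ and $Y(x)=Y(x')$.
\item If $L_\ell\ne\emptyset$ and $|L_t|\le\omega$ for some $t\in[(1-\eta)\ell,\ell]$, call $x$ \emph{thin}. Fix such a $t$, and put $A(x)=A(x')\cup L_1\cup\dots\cup L_t$ and $Y(x)=Y(x')\cup L_t$. Then $|A(x)\setminus A(x')|\ge(1-\eta)\ell$.
\item Otherwise call $x$ \emph{thick}, and put $A(x)=A(x')\cup L_1\cup\dots\cup L_\ell$. Then $|A(x)\setminus A(x')|\ge\omega\eta\ell\ge\omega\eta^2h$.
\end{enumerate}
A vertex is a \emph{stop} if it is thick or has $b_0$ thin ancestors. We do not process the proper descendants of a stop. Processed vertices that are not stops are \emph{live}.

By induction, $x\in A(x)\subseteq B(x)$ for every processed $x$, so $|A(x)|\le k$. If $x$ is live, then $A(x)$ is sealed by $Y(x)$, we have $|Y(x)|\le b_0\omega$, and $Y(x)$ contains the ancestor of $x$ at depth $\ell_0$.

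\smallskip
\emph{Growth while the seal holds.} Let $x$ be live and $g\ge0$. Let $U$ be the set of descendants $v$ of $x$ in $T$ at depth $\ell(x)+g$ such that all vertices on the tree path from $v$ to $x$, except possibly $x$, are closed. We claim that
\begin{equation}\label{eq:block}
\sum_{v\in U}\pi(A(v)\setminus A(x))\le k\,p^{-b_0\omega}\,e^{\gamma\min\{g,h\}} .
\end{equation}
For $g\ge h$ this follows from Lemma~\ref{lem:sealed}, because $Y(v)=Y(x)$ for $v\in U$ and $\mu\le e^{\gamma h}$. For $g<h$, let $a$ be the first vertex of $A(x)$ on the tree path from $v$ to $x$, and let $s\le g$ be the number of vertices before it. These $s$ vertices lie in $A(v)\setminus A(x)$. The vertex $a$ determines $s$, and it arises from at most $\Delta^s$ vertices $v$. Each of the at most $k$ choices of $a$ therefore contributes at most $(\Delta q)^s\le e^{\gamma g}$. This proves \eqref{eq:block}.

\smallskip
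\emph{The live vertices.} Fix $0\le b<b_0$ and depths $\ell_0<\ell_1<\dots<\ell_b\le\ell_{b+1}\le k$. Put $g_i=\min\{\ell_i-\ell_{i-1},h\}$. Consider the live vertices $v$ of depth $\ell_{b+1}$ whose thin ancestors have exactly the depths $\ell_1,\dots,\ell_b$. There are at most $\Delta^{\ell_0}$ choices for the ancestor at depth $\ell_0$. We apply \eqref{eq:block} to each of the $b+1$ possibly empty runs of closed vertices. The step to the $i$-th thin vertex gives a further factor of at most $\Delta q^{(1-\eta)\ell_i}$. Hence the sum of $\pi(A(v))$ over these vertices is at most
\begin{equation}\label{eq:product}
\Delta^{\ell_0}K^{b+1}\exp\Bigl(\gamma\sum_{i=1}^{b+1}g_i-(1-\eta)\lambda\sum_{i=1}^{b}\ell_i\Bigr).
\end{equation}
Since $\ell_i\ge\eta h+g_1+\dots+g_i$ and $0\le g_i\le h$, the argument of the exponential is at most
\[
\sum_{i=1}^{b+1}g_i\bigl(\gamma-(1-\eta)\lambda(b+1-i)\bigr)-\frac{b\lambda\eta h}{2}
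\le\biggl(\sum_{j\ge0}\Bigl(1-\frac{(1-\eta)j\lambda}{\gamma}\Bigr)^{+}-b\sigma\biggr)\ln M .
\]
Also $\Delta^{\ell_0}\le\Delta M^{\eta\ln\Delta/\gamma}$, so \eqref{eq:product} is at most $\Delta K^{b+1}M^{\beta-b\sigma}$. Let $\Lambda_b$ be the sum of $\pi(A(v))$ over all live $v$ with exactly $b$ thin ancestors. There are at most $k^{b+1}$ sequences of depths, and so
\begin{equation}\label{eq:live}
\Lambda_b\le Q\,M^{\beta-b\sigma}.
\end{equation}

\smallskip
\emph{The stops.} Every stop is a child of a live vertex. The parent of a thin stop has $b_0-1$ thin ancestors, and a thick stop adds at least $\omega\eta^2h$ vertices to the set of its parent. By \eqref{eq:constants} and \eqref{eq:live},
\[
\sum_{x\text{ stop}}\pi(A(x))\le\Delta\Lambda_{b_0-1}+\Delta q^{\omega\eta^2h}\sum_{b<b_0}\Lambda_b\le\frac{\Delta(b_0+1)Q}{M}\le\frac1{2(k+1)} .
\]
If $v$ descends from a stop $x$, then $A(x)\subseteq B(v)$, so $\pi(B(v))=\pi(A(x))\,\pi(B(v)\setminus A(x))$. By Lemma~\ref{lem:restart}, the descendants of $x$ contribute at most $\pi(A(x))(k+1)S$ to $S_z$. The descendants of all stops thus contribute at most $S/2$.

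\smallskip
\emph{Summing up.} Every other vertex of $T$ is live or has depth less than $\ell_0$. The former contribute at most $b_0QM^\beta$, as $\pi(B(v))\le\pi(A(v))$. The latter number at most $\Delta^{\ell_0}\le\Delta M^\beta$. Consequently
\[
S\le1+(\Delta+b_0Q)M^\beta+S/2 .
\]
Since $S$ is finite, $\mu\ge1$ and $\beta\le\theta+\varepsilon$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\Delta\ge2$, $p\in(0,1)$ and $\varepsilon>0$. On every network with $n$ voters and in-degree at most $\Delta$, if voters cast independently with probabilities at least $p$, then
\[
\E[W_{d^B}]\le\mu^{\theta+\varepsilon}(\ln n)^{O(1)} .
\]
The same bound holds for $W_{d^B}$ itself with probability at least $1-2n^{-2}$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:moment} and~\ref{lem:main}.
\end{proof}

The proof uses only that each vote follows a shortest chain, so it covers every way of breaking ties. In particular, voters who always abstain can be deleted from the network before the theorem is applied.

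\section{The price of guru participation}\label{sec:lower}

We now show that the exponent $\theta$ is forced by guru participation. We build a tree with side paths through which the planner can spread the votes. When suitable voters abstain, a side path looks exactly like the route to the root, so a rule must sometimes choose the root. Guru participation then prevents it from switching to the side path when those voters return.

First we pass from shares to weights.

\begin{observation}\label{ob:weights}
Let $d$ satisfy guru participation. Consider an election in which at most $N$ voters are incident with an edge and $|C|>N^2$. If a voter with guru $c$ abstains instead, then no casting voter other than $c$ loses weight.
\end{observation}

\begin{proof}
The total weight $t>N^2$ falls by at most $N$. A casting voter other than $c$, of weight $w\le N$, therefore keeps weight at least $w(t-N)/t>w-1$. Weights are integers.
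\end{proof}

In this section $\Delta q^2>1$, turnout is uniform and $n$ is large. Put
\[
b=\lfloor\gamma/\lambda\rfloor\ge1,\qquad h=\Bigl\lfloor\frac{\ln n}{4(b+1)\ln\Delta}\Bigr\rfloor\ge2,\qquad M=(\Delta q)^h=n^{\Omega(1)} .
\]

\begin{defnt}\label{def:H}
The graph $H$ contains a complete $\Delta$-ary tree of depth $(b+1)h$, with edges directed towards its root $c_0$. For $1\le i\le b$, the tree vertices of depth $ih$ are \emph{forks}. Each fork of depth $ih$ has a second edge, to the first vertex of its own \emph{side path} $y_1\to\dots\to y_{ih+k}$. For $1\le j<i$, the vertex $y_{jh}$ has a second edge, to its own \emph{dummy} vertex with no outgoing edges.
\end{defnt}

The graph $H$ is acyclic, has in-degree at most $\Delta$ and out-degree at most two, and has $N\le n^{1/3}$ vertices. A \emph{copy} of $H$ is a network obtained by naming its vertices with distinct voters and ranking each pair of outgoing edges. The remaining voters have empty lists.

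\begin{lemma}\label{lem:opt}
Every copy of $H$ has $\mu=O(M\ln^3n)$.
\end{lemma}

\begin{proof}
Form $H'$ by deleting the tree edge leaving each fork and all edges to dummies. With probability at least $1-n^{-2}$, each side path has a casting voter among its last $k$ vertices. In that case every voter with a chain in $H$ has one in $H'$. Indeed, a voter who can reach a deleted edge can reach the last $k$ vertices of a side path in $H'$, and the chains of other voters are unchanged. The breadth-first assignment of $H'$ is then an assignment of $H$.

In $H'$, the voters who can reach a given vertex lie on one path and in one $\Delta$-ary tree of height at most $h$. So $H'$ has $S\le1/p+(h+1)M$, and Lemma~\ref{lem:moment} applies.
\end{proof}

Fix a rule $d$ with guru participation. Give each vertex of $H$ an independent, uniformly random \emph{name} in $\VV$, and rank each pair of outgoing edges by an independent fair coin. If the names are distinct, this defines a copy of $H$. Draw $C$ independently. With probability $1-o(1)$ we have $\bigl||C|-pn\bigr|\le n^{2/3}$, and we fix such a set $C$. A vertex of $H$ casts if its name lies in $C$, so vertices cast independently with probability $|C|/n$. Note that $|C|>N^2$.

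For a leaf $v$ of the tree and $1\le i\le b$, let $x_i$ be its ancestor of depth $ih$, and let $c_i$ be the vertex $y_{ih}$ on the side path of $x_i$. Let $D_v$ be the event that $c_0,c_1,\dots,c_b$ cast and that the following vertices do not: those before $c_0$ on the tree path from $v$, those before each $c_i$ on its side path, and the dummies of these $b$ side paths. The event concerns $O(\ln n)$ vertices, so replacing $|C|/n$ by $p$ changes its probability by a factor $1+o(1)$. Hence
\begin{equation}\label{eq:leaves}
\sum_{v\text{ leaf}}\Pr[D_v]=\Omega\bigl(\Delta^{(b+1)h}\,q^{(b+1)h+hb(b+1)/2}\bigr)=\Omega(M^\theta).
\end{equation}

Fix a leaf $v$, and condition on any set of casting vertices of $H$ for which $D_v$ holds. The names remain independent, each uniform in $C$ or in $\VV\setminus C$. They are distinct with probability $1-O(N^2/n)=1-o(1)$.

The \emph{arms} of $x_i$ are the paths from $x_i$ to $c_0$ and to $c_i$, with $x_i$ removed. Each has $ih$ vertices. Let $U_i$ consist of $x_i$ and its descendants in the tree. When the names are distinct, let $I$ be the resulting election. Let $I_i$ be the election in which every voter who has a chain in $I$ abstains, except for those in $U_i$ and on the arms of $x_i$. Voters without a chain in $I$ keep their lists. In $I_i$, the guru of $x_i$ is $c_0$ or $c_i$.

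\begin{lemma}\label{lem:transfer}
Suppose that the names are distinct and that $d$ assigns $x_i$ to $c_0$ in $I_i$ for all $1\le i\le b$. Then $d$ assigns $v$ to $c_0$ in $I$.
\end{lemma}

\begin{proof}
Otherwise the guru of $v$ in $I$ is some $c_i$ with $i\ge1$. The $ih-1$ voters before $c_i$ on its side path have no other possible guru, so $c_i$ has weight at least $ih+1$.

Pass from $I$ to $I_i$ by letting voters abstain one at a time, in a topological order of $H$ with sources first. Each of them still has a chain when her turn comes, and none of them can reach $c_i$. By Observation~\ref{ob:weights}, the weight of $c_i$ does not decrease. Now let $x_i$ abstain as well. Her guru in $I_i$ is $c_0$, so again the weight of $c_i$ does not decrease. But only $ih-1$ other voters can still reach $c_i$, a contradiction.
\end{proof}

At a single fork, symmetry will show that the rule chooses the root half of the time. The choices at different forks are dependent, and the next lemma shows that they cannot be coordinated so as to avoid the root.

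\begin{lemma}\label{lem:symmetry}
Under the above conditioning, the hypothesis of Lemma~\ref{lem:transfer} holds with probability at least $2^{1-2^b}-o(1)$.
\end{lemma}

\begin{proof}
Let $J$ be the set of non-casting vertices of $H$ that have an outgoing edge but no chain. It is fixed by the conditioning. Put $Z_i=(U_i\setminus\{x_i\})\cup J$. Let $\Gamma_i$ consist of the coins of the vertices in $Z_i$ and the names of these vertices and of their out-neighbours.

On both arms of $x_i$, only the last vertex casts. The non-casting vertices with a second outgoing edge are those in positions $h,2h,\dots,(i-1)h$, and each such edge leads to a vertex that abstains in $I_i$. The \emph{record} of an arm lists the names of its vertices in order and, for each of these second edges, its rank and the name of its endpoint. No vertex named in a record lies in $Z_i$ or is an out-neighbour of $Z_i$. The two records are therefore independent and identically distributed, and independent of $\Gamma_i$ and of the coin of $x_i$.

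Let $R_i^1,R_i^2$ be the records in the order in which $x_i$ ranks her arms, and let $s_i\in\{1,2\}$ be the rank of the arm leading to $c_0$. Then $\Gamma_i,R_i^1,R_i^2,s_i$ are independent and $s_i$ is uniform. The election $I_i$ can be written down from $(\Gamma_i,R_i^1,R_i^2)$ without knowing $s_i$, and this description makes sense whenever the names in the triple are distinct. In that case let $\tau_i\in\{1,2\}$ be the rank of the arm that ends in the guru of $x_i$. Otherwise put $\tau_i=1$. Thus $\tau_i$ is a function of the triple.

Let $\mathcal E_i$ be the event that $\tau_j=s_j$ for all $j\le i$, and let $\kappa_i=2^{1-2^i}$. We show by induction that, for every value of $\Gamma_i$,
\[
\Pr[\mathcal E_i\mid\Gamma_i]\ge\kappa_i .
\]
For $i=1$ the probability is $1/2$. Let $i\ge2$, and let $\Phi$ consist of $\Gamma_i$ and the first names in $R_i^1$ and $R_i^2$. Since $Z_i\cup\{x_i\}\subseteq Z_{i-1}$, the pair $(\Phi,s_i)$ is a function of $\Gamma_{i-1}$. For $a\in\{1,2\}$, define a function of $(\Phi,R_i^a)$ by
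\[
\varphi_a=\Pr[\mathcal E_{i-1}\mid\Phi,\ R_i^a,\ s_i=a].
\]
The induction hypothesis gives $\E[\varphi_a\mid\Phi]=\Pr[\mathcal E_{i-1}\mid\Phi,\ s_i=a]\ge\kappa_{i-1}$.

The event $\mathcal E_{i-1}$ involves the record of the arm leading to $c_i$ only through its first name. Hence $\varphi_a$ is unchanged if we also condition on $R_i^{3-a}$. Given $\Phi$, the variables $\varphi_1,\varphi_2\in[0,1]$ are independent. It follows that
\[
\Pr[\mathcal E_i\mid\Phi]=\tfrac12\E[\varphi_{\tau_i}\mid\Phi]\ge\tfrac12\E[\varphi_1\varphi_2\mid\Phi]\ge\tfrac12\kappa_{i-1}^2=\kappa_i ,
\]
which completes the induction. The hypothesis of Lemma~\ref{lem:transfer} holds whenever $\mathcal E_b$ occurs and all names are distinct.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\Delta$ and $p$ with $\Delta(1-p)^2>1$. Let $d$ be a delegation rule satisfying guru participation, or a lottery over such rules drawn independently of the election. For every sufficiently large $n$, there are a number $M=n^{\Omega(1)}$ and an acyclic network on $n$ voters, with in-degree at most $\Delta$ and lists of length at most two, such that under uniform turnout
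\[
\mu=O(M\ln^3n)\qquad\text{and}\qquad\E[W_d]=\Omega(M^\theta).
\]
In particular, $d$ has no guarantee of the form $\E[W_d]\le\mu^{\theta'}(\ln n)^{O(1)}$ with $\theta'<\theta$.
\end{theorem}

\begin{proof}
Count the leaves that $d$ assigns to $c_0$, taking the count to be zero if two names coincide. By \eqref{eq:leaves} and Lemmas~\ref{lem:transfer} and~\ref{lem:symmetry}, its expectation over $C$, the names and the coins is $\Omega(M^\theta)$. The constants do not depend on $d$, so the same holds for a lottery. The names and coins are independent of $C$ and of the lottery. Hence some fixed copy of $H$ has $\E[W_d]=\Omega(M^\theta)$, and Lemma~\ref{lem:opt} bounds its value of $\mu$.
\end{proof}

The exponent $\theta$ tends to infinity as $\Delta\to\infty$ or $p\to0$. So no rule with guru participation has a guarantee of this form with a fixed exponent if either of our two assumptions is dropped.

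\section{Depth-first versus breadth-first concentration}\label{sec:compare}

Since $\mu\le\E[W_{d^D}]$, Theorem~\ref{thm:upper} shows that on every network in our model
\[
\E[W_{d^B}]\le\E[W_{d^D}]^{\theta+\varepsilon}(\ln n)^{O(1)} .
\]
When $\Delta q>1$, there is no such bound in the other direction. Say that a rule \emph{follows first choices} if it assigns a voter to the end of her chain of first choices whenever she has such a chain. The depth-first rule does so.

\begin{theorem}\label{thm:dfd}
Fix $\Delta$ and $p$ with $\Delta(1-p)>1$, and let turnout be uniform. For every sufficiently large $n$, there is a network on $n$ voters with in-degree at most $\Delta$ on which $\mu=O(\ln n)$ and $\E[W_{d^B}]\le(\ln n)^{O(1)}$, while $\E[W_d]\ge n^{\Omega(1)}$ for every rule $d$ that follows first choices.
\end{theorem}

\begin{proof}
Take a complete $\Delta$-ary tree of depth $D=\lfloor\ln n/(2\ln\Delta)\rfloor$. Each tree vertex other than the root ranks its parent first, and ranks second the start of its own directed path of $k$ further voters. All other lists are empty. With probability at least $1-n^{-2}$, each of these paths contains a casting voter. Using the second choices then gives weights of at most $k+1$. So $\mu\le k+2$, and Theorem~\ref{thm:upper} bounds $\E[W_{d^B}]$.

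A rule that follows first choices assigns a leaf to the root whenever the root is the only casting voter on the tree path between them. Hence $\E[W_d]\ge p(\Delta q)^D=n^{\Omega(1)}$.
\end{proof}

Finally, we give a class of networks on which the guarantee does not refer to the planner. A network is \emph{balanced} if every voter has equal in-degree and out-degree. This includes every network in which $u$ lists $v$ exactly when $v$ lists $u$.

\begin{theorem}\label{thm:balanced}
Fix $\Delta$ and $p$. On every balanced network with in-degree at most $\Delta$, if voters cast independently with probabilities at least $p$, then $\mu=O(\ln n)$ and $\E[W_{d^B}]\le(\ln n)^{O(1)}$.
\end{theorem}

\begin{proof}
In this proof, connectedness ignores the directions of edges. Let $\partial X$ be the set of edges with exactly one end in $X$. A connected set $X$ of size $s$ containing a given voter can be explored from her by asking, for one incident edge at a time, whether the other end lies in $X$. There are at most $2\Delta s$ questions, and the positions of the negative answers determine $X$. So at most $(2e\Delta/\delta)^{\delta s}$ such sets have $|\partial X|\le\delta s$. For a small constant $\delta>0$, this is at most $q^{-s/2}$. By a union bound there is a constant $\alpha$ such that, with probability at least $1-1/n$, every free connected set satisfies
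\begin{equation}\label{eq:boundary}
|X|\le\alpha\ln n+|\partial X|/\delta .
\end{equation}

Assume this holds. For $Z\subseteq C$, let $X(Z)$ be the set of voters who have a chain and all of whose chains end in $Z$. In a balanced network every edge lies on a directed cycle. A non-casting out-neighbour of a voter in $X(Z)$ therefore has a chain, and so belongs to $X(Z)$. Thus all edges leaving $X(Z)$ end in $Z$, and there are at most $\Delta|Z|$ of them.

Each connected component $X$ of $X(Z)$ has some number $f\ge1$ of outgoing edges, and balance gives $|\partial X|=2f$. By \eqref{eq:boundary}, $|X|\le(\alpha\ln n+2/\delta)f$. Summing over components, we obtain $|X(Z)|\le\Delta(\alpha\ln n+2/\delta)|Z|$ for every $Z\subseteq C$. Hall's theorem now gives $\OPT=O(\ln n)$. As always $\OPT\le n$, we have $\mu=O(\ln n)$, and Theorem~\ref{thm:upper} finishes the proof.
\end{proof}

Mutual trust does not give the depth-first rule such a guarantee. If $(\Delta-1)q>1$, take a complete $(\Delta-1)$-ary tree with edges in both directions and parents ranked first. Under uniform turnout, the last step in the proof of Theorem~\ref{thm:dfd} again gives $\E[W_{d^D}]\ge n^{\Omega(1)}$.

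\section{Conclusion and future work}\label{sec:con}

For networks of bounded in-degree with independent turnout bounded away from zero, we have determined the exponent by which guru participation increases the expected maximum weight in the worst case. The loss is subpolynomial when $\Delta(1-p)^2\le1$ and polynomial otherwise. Breadth-first delegation attains the exponent, up to an arbitrarily small $\varepsilon$, without knowing $\Delta$ or $p$ and without inspecting any weight.

Several questions remain. Our bounds are asymptotic, and the power of $\ln n$ in Theorem~\ref{thm:upper} is large. It would be useful to reduce it and to remove $\varepsilon$. Theorem~\ref{thm:lower} covers lotteries over rules that each satisfy guru participation, but not fractional rules that satisfy it only for their fractional weights, and we do not know whether these can do better. Finally, observed delegation networks contain voters of very high in-degree. No guarantee of our form holds for all such networks, so the task there is to find realistic conditions under which one does.

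\end{document}
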